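# Selecting Nash Equilibria in Random Polymatrix Games: An Exact Threshold for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which approximate Nash equilibria a stable algorithm can select in a Gaussian polymatrix game with a fixed number $m$ of actions, as the number of players grows. Stable means close to a Lipschitz function of the payoffs, as short runs of gradient descent on a Nash loss are. For every correlation between opposing payoffs, one stochastic control problem describes exactly the attainable joint distributions of strategy and payoff vector. Each of them can be approximated in time linear in the size of the game. This gives a sharp threshold for the welfare of selectable equilibria. For independent payoffs, fixed $\epsilon>0$ and large $m$, the threshold for $\epsilon$-Nash equilibria is $\Theta_\epsilon(\sqrt{\log m/\log\log m})$, although such equilibria exist with welfare $(1-o(1))\sqrt{2\log m}$.

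## 1 Introduction

A game with many players can have many Nash equilibria, some far better than others. A solver is therefore asked both to find an equilibrium and to choose a good one. In the worst case, finding one is PPAD-hard (Daskalakis et al., 2009), and choosing the best is NP-hard (Gilboa & Zemel, 1989).

Gemp, Marris and Piliouras (2024) argue that these results need not deter a practitioner. They express equilibrium as the minimization of a loss with unbiased estimates. They suggest handling selection by adding further objectives, such as a requirement that welfare exceed $\omega$. Their optimism rests on the success of gradient methods on typical non-convex problems. We test it on typical games:

$$\textbf{Which equilibria can gradient-based optimization select?}$$

**Our results.** We study $n$-player, $m$-action polymatrix games with Gaussian payoffs, with $m$ fixed and $n\to\infty$. Our impossibility results apply to *stable* algorithms (Definition 1), whatever loss they use. They are not lower bounds against all polynomial-time algorithms. We obtain:

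- **A complete description of what can be selected.** Stable algorithms can approach a joint distribution of a player's strategy and payoff vector if and only if it lies in an explicit set $\mathcal R$ (Theorem 1). This holds for every $m$ and every payoff correlation, from zero-sum to common interest.
- **A sharp welfare threshold $\omega^*(\epsilon)$.** Below it, an $O(n^2)$-time algorithm finds an $\epsilon'$-Nash equilibrium of the requested welfare, for any fixed $\epsilon'>\epsilon$. Above it, every stable algorithm fails once $\epsilon'$ is close to $\epsilon$ (Corollary 1).
- **The order of the threshold for independent payoffs.** For fixed $\epsilon>0$ and large $m$ it is $\Theta_\epsilon(\sqrt{\log m/\log\log m})$. This is a vanishing fraction of the welfare of the best $\epsilon$-Nash equilibrium (Theorems 2 and 3).

The gap is caused by the equilibrium requirement. Without it, a greedy rule reaches welfare of order $\sqrt{\log m}$.

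## 2 Preliminaries

Fix $m\ge2$ and $\Gamma\in[-1,1]$, and let $\Delta\subset\mathbb R^m$ be the probability simplex. A game is an $nm\times nm$ matrix $J$ indexed by player-action pairs. The entry $J_{ij}$ is the payoff that $i$ receives from meeting $j$, and it is zero if both belong to the same player. The remaining pairs $(J_{ij},J_{ji})$ are independent centered Gaussian pairs with variances $1/n$ and correlation $\Gamma$. Payoffs at a fixed pure profile thus have variance about one, and we measure $\epsilon$ on this scale.

At a profile $x\in\Delta^n$, player $k$ has payoff vector $h_k=(Jx)_k\in\mathbb R^m$ and regret
$$\operatorname{reg}(x_k,h_k)=\max_i h_k(i)-x_k\cdot h_k .$$
The profile is an $\epsilon$-Nash equilibrium if every regret is at most $\epsilon$. Its *welfare* is $\frac1n\sum_kx_k\cdot h_k$. Its *empirical law* is $\mu_n=\frac1n\sum_k\delta_{(x_k,h_k)}$. We compare laws in the bounded-Lipschitz metric.

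We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle v,w\rangle=\frac1n v\cdot w$, and $\|v\|^2=\langle v,v\rangle$. Constants $c,C$ are absolute, and $C_m$ depends only on $m$. "With high probability" (whp) refers to $n\to\infty$. Recall that $\|J\|_{\rm op}\le C_m$ whp. Let $\theta=\sqrt{2\log m}$. Let $e_m=(1-o_m(1))\theta\le\theta$ be the expected maximum of $m$ independent standard Gaussians.

**Definition 1 (Stability).** A map $v$ is *$K$-Lipschitz* if $\|v(J)-v(J')\|\le K|J-J'|$. A randomized algorithm is $K$-Lipschitz if this holds for each seed. An algorithm $A$ with outputs in $\Delta^n$ is *stable* if, for every $\delta>0$, some $o(n^{1/4})$-Lipschitz algorithm $A'$ with outputs in $\Delta^n$ satisfies
$$\limsup_n\Pr(\|A-A'\|>\delta)\le\delta .$$

To verify stability, we may first project $J$ onto the operator-norm ball of radius $C_m$. A product with $J$ or $J^\top$, or a Lipschitz map applied to each player, then increases the Lipschitz constant by a bounded factor.

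For example, let $\Pi$ center each player's vector. The unregularized loss of Gemp et al. is $|\Pi Jx|^2$. Projected gradient descent on this loss minus a multiple of $x^\top Jx$, with a fixed step size, is stable for a small multiple of $\log n$ steps.

Stability is also preserved by an update $x_k\mapsto\phi(x_k,h_k)$ with $\phi$ continuous and $\Delta$-valued. Indeed, $\|h\|$ is bounded whp, and $\phi$ can be approximated on compact sets by Lipschitz maps.

Running times count real arithmetic, Gaussian sampling and evaluation of fixed functions at unit cost. Our algorithms depend on their target and accuracy, and we do not bound the resulting constants.

## 3 Related Work

Hardness of approximating the best equilibrium is known for constructed instances, including those built from planted clique (Hazan & Krauthgamer, 2011). Algorithms for random games have focused on finding some equilibrium (Bárány et al., 2007; Yau, 2021; Collevecchio et al., 2025). Garnier-Brun et al. (2024) and Chan and Galla (2026) study learning dynamics in two-action Gaussian games using methods from physics. Liu et al. (2026) define a frontier between exploitability and welfare. Our $\omega^*$ is an algorithmic counterpart of it.

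The closest results are algorithmic thresholds for random optimization, summarized in Table 1. Equilibrium is a constraint on the *pair* $(x_k,h_k)$, so it ties row $k$ of a non-symmetric matrix to column $k$. To our knowledge, earlier thresholds do not cover this joint law.

| Work | Object | Obstacle to use in games |
|---|---|---|
| El Alaoui et al. (2021); Huang & Sellke (2022) | Spin glass energy | One shared objective |
| Montanari & Subag (2023) | Residual of random equations | Rotational invariance |
| Montanari & Zhou (2024); Huang, Sellke & Sun | Law of the entries of a Gaussian projection | Rows are not tied to columns |
| Gamarnik & Li (2018) | Average of a submatrix | No incentive constraints |

*Table 1: Previous algorithmic thresholds and barriers.*

We borrow several ideas. Our general algorithm is incremental message passing, in the line of Subag (2021) and Montanari (2019). The use of a control problem with gradually revealed disorder to describe Lipschitz algorithms follows Huang and Sellke, and Huang, Sellke and Sun. Their impossibility proofs use a branching overlap gap property.

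Ours instead uses Gaussian integration by parts, in the spirit of Chatterjee (2010) and Bellec and Zhang (2023), with the two-copy argument of Diaconis and Freedman (1984). The greedy rule of Section 6.2 is a weighted, multiscale version of Gamarnik and Li's. Repair in shrinking stages goes back to Kim and Roche (1998).

## 4 Equilibrium Selection as Stochastic Control

We first describe a stable algorithm from the viewpoint of one player. We then show that this description is complete. All proofs are in the appendix.

### 4.1 Revealing the Game Gradually

Let $(J_t)_{t\in[0,1]}$ be a matrix Brownian motion with $J_1=J$ and filtration $\mathcal F_t$. For a Lipschitz function $v=v(J_t)$, put
$$(\operatorname{div}v)_i=\frac1n\sum_j(\partial_{ij}+\Gamma\partial_{ji})v_j ,$$
where $j$ ranges over the actions of the other players. Let $v^{(k)}$ be the average of $v$ over all entries in block row $k$ and block column $k$.

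**Lemma 1.** *If $v$ is $K$-Lipschitz, then*
$$\frac1n\sum_k\mathbb E\|v-v^{(k)}\|^2\le \frac{C_mK^2}{n},\qquad \frac1n\sum_k\mathbb E\big|(J_tv-t\operatorname{div}v-J_tv^{(k)})_k\big|^2\le \frac{C_mK^2}{n}.$$

A player's payoff vector therefore has two parts. One is the Gaussian vector $(Jx^{(k)})_k$. The other is $(\operatorname{div}x)_k$, the payoff that the algorithm steers toward the player through its choices for everyone else.

### 4.2 Plans

**Definition 2 (Plan).** A *plan* consists of a nondecreasing function $p$ with $p(0)=0$ and $p(1)=1$, together with $\mathbb R^m$-valued processes $X,U,Z,V,W$. The processes are indexed by dyadic $s\in[0,1]$ and adapted to a common filtration. Write
$$a(s)=\mathbb E|X_s|^2,\qquad b(s)=\mathbb E\,X_s\cdot U_s,\qquad u(s)=\mathbb E|U_s|^2 .$$
We require:

- **(P1)** $X$ and $U$ are square-integrable martingales, $X_s\in\Delta$, and $p,a,b,u$ are Lipschitz.
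- **(P2)** $B=(Z,V,W)$ is a centered Gaussian process whose increments are independent of the past of the filtration. Its $m$ coordinates are independent, each with covariance $p(s)Q(s)$, where
$$Q=\begin{pmatrix}(1-\Gamma^2)a&0&0\\0&a&b\\0&b&u\end{pmatrix}.$$
- **(P3)** $\mathbb E\,X_s\cdot V_s=p(s)b(s)$ and $\mathbb E\,X_s\cdot W_s=p(s)u(s)$.

The *outcome* of the plan is the law of $(X_1,H)$, where $H=Z_1+\Gamma V_1+U_1$. Let $\mathcal R$ be the weak closure of the set of outcomes.

Here $X_s$ is the current forecast of a player's strategy, and $U_s$ is the forecast of the payoff steered toward it. Condition (P2) says that Gaussian information arrives only as the forecasts become definite. Condition (P3) says that steered payoff must be supplied by the players' own choices.

By (P3), $u(1)\le\mathbb E\max_iW_1(i)\le\theta\sqrt{u(1)}$. Hence
$$\sqrt{u(1)}\le\theta. \tag{1}$$
It follows that $\mathcal R$ has bounded second moments and is compact.

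**Theorem 1 (Selectable Laws).** *Fix $m\ge2$ and $\Gamma\in[-1,1]$.*

1. *For every stable algorithm, $\operatorname{dist}(\mu_n,\mathcal R)\to0$ in probability.*
2. *For every $\mu\in\mathcal R$ and $\delta>0$, some stable algorithm running in time $O(n^2)$ satisfies $\operatorname{dist}(\mu_n,\mu)\le\delta$ whp.*

### 4.3 Connection to True Exploitability

An empirical law ignores a small set of dissatisfied players. Such a set can be removed.

**Lemma 2 (Repair).** *Let $\epsilon\ge0$ and $\gamma,\delta\in(0,1]$ satisfy $\delta\log(em/\delta)\le c\gamma^2$. There is an $O(n^2)$-time procedure with the following property whp. Given any profile in which at most $\delta n$ players have regret above $\epsilon$, it returns an $(\epsilon+\gamma)$-Nash equilibrium and changes welfare by at most $\gamma$. It preserves the stability of an algorithm that supplies such a profile whp.*

Define, with $\sup\emptyset=-\infty$,
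$$\omega^*(\epsilon)=\sup\Big\{\textstyle\int x\cdot h\,d\mu\;:\;\mu\in\mathcal R,\ \operatorname{reg}\le\epsilon\ \ \mu\text{-almost surely}\Big\}.$$

**Corollary 1 (Sharp Threshold).** *Fix $m\ge2$, $\Gamma\in[-1,1]$ and $\epsilon\ge0$.*

1. *If $\omega<\omega^*(\epsilon)$ and $\epsilon'>\epsilon$, a stable $O(n^2)$-time algorithm whp finds an $\epsilon'$-Nash equilibrium with welfare at least $\omega$.*
2. *If $\omega>\omega^*(\epsilon)$, there is $\epsilon'>\epsilon$ for which every stable algorithm succeeds at this task with probability tending to zero.*

## 5 Analysis

We now estimate the threshold for independent payoffs and compare it with the equilibria that exist.

**Theorem 2 (Selection Gap).** *Let $\Gamma=0$ and $m\ge2$.*

1. *For every $\epsilon>0$, whp the game has an $\epsilon$-Nash equilibrium with welfare at least $e_m-\epsilon$.*
2. *Let $\epsilon\ge0$ and $\kappa=\log\big(2+\theta/(1+\epsilon)\big)$. Every $\mu\in\mathcal R$ with mean regret at most $\epsilon$ satisfies*
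$$\int|x|^2d\mu\le \frac C\kappa,\qquad \int x\cdot h\,d\mu\le\frac{C\theta}{\sqrt\kappa}.$$
*In particular, $\omega^*(\epsilon)\le C\theta/\sqrt\kappa$.*

For fixed $\epsilon$, $\kappa$ has order $\log\log m$. Stable algorithms can then reach only equilibria in which most players mix widely. Mixing averages away the payoff differences that produce welfare.

The mechanism is as follows. A player who commits early cannot exploit payoffs that appear later, so later players must compensate it. They sacrifice payoff to do so and need compensation in turn. This chain runs over about $\kappa$ scales, leaving only a $1/\kappa$ share of the population for the first. The proof expresses this through a Hardy-type weight.

## 6 Algorithms

### 6.1 Message Passing

To execute a plan, the algorithm samples a Brownian path ending at the given game $J$. At each step it multiplies its current forecasts by $J_p$ and $J_p^\top$ and subtracts a known correction. This gives every player fresh Gaussian increments, which the player uses to update its forecasts as the plan prescribes. A bounded number of matrix-vector products suffices. Appendix B.1 gives the construction.

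### 6.2 A Greedy Rule of Optimal Order

For $\Gamma=0$, a simple rule matches Theorem 2. Given $\epsilon\in(0,1]$, set
$$D=\lceil\theta^2\rceil,\qquad q=\frac{\epsilon^2}{10^4\log\theta}.$$

1. For $d=1,\dots,D$, assign support size $d$ to a fraction $q/(d+1)$ of the players. Split this class into $D$ equal batches. The remaining players form one last batch with support size $D^3$.
2. Process the batches in increasing order of support size. A player with support size $d$ scores each action by its contribution to *weighted* welfare among itself and the earlier batches. Each player's weight is its support size.
3. The player forms $d$ disjoint bins of $\lfloor m/d\rfloor$ actions. It mixes uniformly over the best-scoring action of each bin.
4. Apply Lemma 2.

**Theorem 3 (Matching Order).** *Let $\Gamma=0$, $\epsilon\in(0,1]$ and $m\ge m_0(\epsilon)$. The greedy rule is stable and runs in time $O(n^2)$. Whp it returns an $\epsilon$-Nash equilibrium with welfare at least $\theta\sqrt q-\epsilon$. Consequently,*
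$$c\,\epsilon\sqrt{\frac{\log m}{\log\log m}}\;\le\;\omega^*(\epsilon)\;\le\;C\sqrt{\frac{\log m}{\log\log m}} .$$

## 7 Conclusion

In Gaussian polymatrix games, the reach of stable equilibrium solvers is the solution of a single control problem, and no choice of loss extends it. With independent payoffs and many actions, that reach excludes the best approximate equilibria.

We have not evaluated $\omega^*$ for small $m$ or for $\Gamma\neq0$. In particular, we do not decide here whether its constraint set is nonempty as $\epsilon\to0$ with $m$ fixed. The leading constant in Theorem 3 and hardness beyond stable algorithms are also left open.

# Appendix

## A Stable Algorithms Follow Plans

### A.1 Proof of Lemma 1

Write $J_t=\sqrt{t/n}\,(\alpha g+\beta g^\top)$, where $\alpha^2+\beta^2=1$ and $2\alpha\beta=\Gamma$. The entries of $g$ outside the diagonal blocks are independent standard Gaussians.

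As a function of $g$, the map $v$ has Euclidean Lipschitz constant at most $2K$. Its Jacobian has rank at most $nm$, and hence squared Frobenius norm at most $4nmK^2$. Let $I_k$ be the expected squared norm of the derivatives in entries involving player $k$. Each entry involves two players, so $\sum_kI_k\le8nmK^2$.

Put $F=v-v^{(k)}$. The Gaussian Poincaré inequality gives $\mathbb E|F|^2\le I_k$, which proves the first bound.

Fix a row $i$ of player $k$. The variables $\xi_j=\alpha g_{ij}+\beta g_{ji}$ are orthonormal Gaussian coordinates, and $\partial_{\xi_j}=\sqrt{t/n}\,(\partial_{ij}+\Gamma\partial_{ji})$. Since $v^{(k)}$ does not depend on them,
$$(J_tv-t\operatorname{div}v-J_tv^{(k)})_i=\sqrt{t/n}\sum_j(\xi_jF_j-\partial_{\xi_j}F_j).$$
By integration by parts, the second moment of the sum is
$$\mathbb E\sum_jF_j^2+\mathbb E\sum_{j,j'}\partial_{\xi_j}F_{j'}\,\partial_{\xi_{j'}}F_j\le2I_k .$$
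Summing over rows proves the second bound. ∎

The lemma also holds for $J_t^\top$, with $(\operatorname{div}^\top v)_j=\frac1n\sum_i(\partial_{ij}+\Gamma\partial_{ji})v_i$. Integration by parts gives
$$\mathbb E\langle w,\;J_t^\top v-t\operatorname{div}^\top v\rangle=t\,\mathbb E\langle\operatorname{div}w,v\rangle. \tag{2}$$

### A.2 Proof of Theorem 1, Part 1

It suffices to treat $K$-Lipschitz algorithms with $1\le K=o(n^{1/4})$. By choosing a nearly worst seed for each $n$, we may assume that $x=x(J)$ is deterministic.

For bounded Lipschitz $\phi$, the map $J\mapsto\int\phi\,d\mu_n$ is $O(K)$-Lipschitz on $\{\|J\|_{\rm op}\le C_m\}$. It therefore concentrates at scale $K/\sqrt n$. The mean laws $\mathbb E\mu_n$ have bounded second moments and are tight. So it suffices to show that each of their subsequential limits lies in $\mathcal R$.

**Step 1: two martingales.** Let $T=1-n^{-1/2}$. For $t\le T$, put
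$$X_t=\mathbb E[x\mid\mathcal F_t],\qquad U_t=\operatorname{div}X_t=\mathbb E[\operatorname{div}x\mid\mathcal F_t]=\frac{\mathbb E[(J-J_t)x\mid\mathcal F_t]}{1-t}.$$
As a function of $J_t$, the map $X_t$ is $K$-Lipschitz. The last formula shows that $U_t$ has Lipschitz constant at most $C_mK/\sqrt{1-t}=o(\sqrt n)$. Lemma 1 thus applies to both, with error $o(1)$.

Since $\mathbb E|(J_TX_T^{(k)})_k|^2\le m$, Lemma 1 gives $\mathbb E\|U_T\|^2\le C_m$. The Poincaré inequality and the rank bound in A.1 give
$$\mathbb E\|x-X_T\|^2\le C_mK^2(1-T)\to0 .$$
Hence $\|Jx-J_TX_T\|\to0$ in probability.

**Step 2: the Gaussian process.** Choose a player $k$ uniformly at random and define
$$V_t=(J_t^\top X_t^{(k)})_k,\qquad W_t=(J_t^\top U_t^{(k)})_k,\qquad Z_t=(J_tX_t^{(k)})_k-\Gamma V_t .$$
Write $B_t=(Z_t,V_t,W_t)$. By Step 1 and Lemma 1,
$$(x_k,(Jx)_k)-(X_{T,k},\;Z_T+\Gamma V_T+U_{T,k})\to0\quad\text{in probability}. \tag{3}$$

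Let $a_n(t)=\mathbb E\|X_t\|^2$, $b_n(t)=\mathbb E\langle X_t,U_t\rangle$ and $u_n(t)=\mathbb E\|U_t\|^2$. Form $Q_n(t)$ from them as in (P2). Apply (2) with $w=X_t$ and $v=X_t$ or $v=U_t$, followed by Lemma 1. This gives
$$\mathbb E\,X_{t,k}\cdot V_t=t\,b_n(t)+o(1),\qquad \mathbb E\,X_{t,k}\cdot W_t=t\,u_n(t)+o(1). \tag{4}$$

**Step 3: independent increments.** Take $t<t'\le T$, possibly depending on $n$. Continue the Brownian motion after time $t$ in two conditionally independent ways, marking the second with a hat.

Consider the vectors $X$ and $U$ at time $t$, and at time $t'$ in both continuations. The norm $\|\cdot\|$ of a sum or difference of two of them has bounded second moment. It is also an $o(1)$-Lipschitz function of standard Gaussians. By the Poincaré inequality and polarization, all their inner products are within $o(1)$ of their means in $L^1$. By Lemma 1, this remains true, averaged over $k$, after replacing each vector $v$ by $v^{(k)}$ and omitting block $k$.

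Now condition on $k$ and on all entries not involving player $k$, in both continuations. The increments $B_{t'}-B_t$ and $\hat B_{t'}-B_t$ become jointly centered Gaussian, with independent coordinates.

Take $Y,Y'\in\{X,U\}$. Up to $o(1)$, and up to the factors $1$, $0$ or $1-\Gamma^2$ appearing in $Q$, the covariances within one increment are
$$t'\langle Y_{t'},Y'_{t'}\rangle-t\langle Y_{t'},Y'_t\rangle-t\langle Y_t,Y'_{t'}\rangle+t\langle Y_t,Y'_t\rangle .$$
The covariances between the two increments are
$$t\,\langle Y_{t'}-Y_t,\;\hat Y'_{t'}-Y'_t\rangle .$$
By the martingale property, the first expression concentrates on the corresponding entry of $t'Q_n(t')-tQ_n(t)$. The second concentrates on zero.

Fix a frequency. Let $\chi$ be the conditional characteristic function of $B_{t'}-B_t$ given $(k,\mathcal F_t)$. Let $\chi_0$ be the Gaussian characteristic function with coordinate covariance $t'Q_n(t')-tQ_n(t)$. The calculation for one continuation gives $\mathbb E\chi=\chi_0+o(1)$. The calculation for two gives $\mathbb E|\chi|^2=\chi_0^2+o(1)$. Therefore
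$$\mathbb E|\chi-\chi_0|^2\to0. \tag{5}$$

**Step 4: the limit.** The function $t+a_n(t)+u_n(t)$ is continuous, strictly increasing and bounded by $C_m$. Reparametrize $[0,T]$ by $t=p_n(s)$, $s\in[0,1]$, so that this function is affine in $s$. Then $p_n,a_n,u_n$ are uniformly Lipschitz in $s$. So is $b_n$, by Cauchy–Schwarz applied to martingale increments.

Pass to a subsequence along which these functions converge uniformly to $p,a,\bar u,b$. We may also assume that $(X_{t,k},U_{t,k},B_t)$ converges in finite-dimensional distributions at dyadic $s$. Give the limit its natural filtration.

All these variables are bounded in $L^2$, and $X$ is bounded. Hence the martingale properties, the identities defining $a$ and $b$, and (4) pass to the limit. Equation (5) gives (P2), with $\bar u$ in place of $u$.

The only possible defect is that $\ell(s)=\bar u(s)-\mathbb E|U_s|^2$ need not vanish. By Fatou's lemma, applied to $U_0$ and to increments, $\ell$ is nonnegative and nondecreasing. Take an independent Gaussian martingale $N$ with $\mathbb E|N_s|^2=\ell(s)$. Take also an independent event $E$ of probability $\rho$, known at time zero. Replace $U$ by $U+\rho^{-1/2}\mathbf 1_EN$.

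This leaves $b$ unchanged and makes $u=\bar u$, so the result is a plan. By (3), its outcome is within $\rho$ in total variation of the limit of $\mathbb E\mu_n$. Let $\rho\to0$. ∎

## B Plans Can Be Executed

### B.1 Proof of Theorem 1, Part 2

We use state evolution (Bayati & Montanari, 2011), in the form of the master theorem of Yang (2020).

**Fact (State Evolution).** *Consider a program with a fixed number of steps. Each player starts with an independent standard Gaussian seed. A step either applies a fixed Lipschitz map to each player's data, or multiplies a computed vector $y$ by a matrix $A\in\{J_p,J_p^\top\}$ at a fixed time $p$.*

*The empirical law of the players' data converges weakly in probability. Its limit is obtained by running the program for one player, with $Ay$ replaced by $\zeta(A,y)+\mathcal O(A,y)$, where:*

- *The vectors $\zeta$ are jointly centered Gaussian, independent of the seeds, and have independent coordinates. Their coordinate covariance is $\min(p,p')\,\mathbb E[y\cdot y']$, multiplied by $\Gamma$ if exactly one of the two matrices is transposed.*
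- *$\mathcal O(A,y)$ is a deterministic linear combination of previously multiplied vectors. For every program variable $y'$,*
$$\mathbb E[\mathcal O(A,y)\cdot y']=\mathbb E[y\cdot\zeta(A^\top,y')]. \tag{6}$$

The cited theorem concerns matrices with independent entries and their transposes. To obtain this form, write each Brownian increment as $\alpha G+\beta G^\top$ and split $G$ into $m^2$ matrices of size $n\times n$. Filling in the diagonal blocks changes each matrix by $o(1)$ in operator norm.

A program can subtract $\mathcal O$ and so has access to $\zeta$. Given $J$, it samples the matrices $J_p$ from a Brownian bridge. It runs in time $O(n^2)$ and is stable.

**Discretizing the plan.** We may assume that $\mu$ is the outcome of a plan. Let $M$ be a power of two, and let the subscript $j$ denote time $j/M$. Set $\Sigma_j=p_jQ_j-p_{j-1}Q_{j-1}$.

Realize the plan on this grid using independent standard Gaussian matrices $g_j\in\mathbb R^{3\times m}$ and Gaussian seeds $\xi_j$. First sample $(X_0,U_0)$ using $\xi_0$. Then put $B_j-B_{j-1}=\Sigma_j^{1/2}g_j$, and use $\xi_j$ to sample $(X_j,U_j)$ from its conditional law given this increment and the earlier values. By (P2), this reproduces the joint law and the martingale property.

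Approximate $X_M$ and $U_M$ within $\rho$ in $L^2$ by Lipschitz functions $\tilde X_M\in\Delta$ and $\tilde U_M$ of $(g,\xi)$. Let $\tilde X_j,\tilde U_j$ be their conditional expectations at step $j$. These are also Lipschitz. Let $\tilde Q_j$ be the corresponding matrix in (P2).

**The program.** At step $j=1,\dots,M$, compute
$$V'_j=\zeta(J_{p_j}^\top,\tilde X_{j-1}),\qquad W'_j=\zeta(J_{p_j}^\top,\tilde U_{j-1}),\qquad Z'_j=\zeta(J_{p_j},\tilde X_{j-1})-\Gamma V'_j .$$
Inductively, the forecasts computed so far are martingales. By the Fact, $B'=(Z',V',W')$ then has independent increments, with covariances
$$\Sigma'_j=p_j\tilde Q_{j-1}-p_{j-1}\tilde Q_{j-2}.$$
The last term is zero for $j=1$.

Normalize the increment to obtain a standard Gaussian $g_j$ with $B'_j-B'_{j-1}=(\Sigma'_j)^{1/2}g_j$, using a fresh seed on the kernel of $\Sigma'_j$. Evaluate $\tilde X_j$ and $\tilde U_j$ on these inputs. This continues the induction. Output $\tilde X_M$.

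**The delay is harmless.** As $\rho\to0$,
$$\Sigma_j-\Sigma'_j\to p_j(Q_j-Q_{j-1})-p_{j-1}(Q_{j-1}-Q_{j-2}).$$
Extend the derivative $\dot Q$ by zero to negative times. The sum over $j$ of the norms on the right is at most
$$O(1/M)+\int_0^1|\dot Q(s)-\dot Q(s-1/M)|\,ds,$$
which tends to zero. The Powers–Størmer inequality bounds $|\Sigma^{1/2}-(\Sigma')^{1/2}|^2$ by the trace norm of $\Sigma-\Sigma'$. Hence, letting $\rho\to0$ and then $M\to\infty$,
$$\sum_j\big|\Sigma_j^{1/2}-(\Sigma'_j)^{1/2}\big|^2\to0. \tag{7}$$
In particular, $B'_M-B_M\to0$ in $L^2$.

The limiting payoff vector is $\zeta(J,\tilde X_M)+\mathcal O(J,\tilde X_M)$. Its first term differs from $Z'_M+\Gamma V'_M$ by a Gaussian vector with coordinate variance $\mathbb E|\tilde X_M-\tilde X_{M-1}|^2\to0$. It remains to show that
$$y=\mathcal O(J,\tilde X_M)-\tilde U_{M-1}$$
tends to zero in $L^2$.

**The correction equals the planned payoff.** By (6) and the covariance formula,
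$$\mathbb E|y|^2=\mathbb E\big[(\tilde X_M-W'_M/m)\cdot\zeta(J^\top,y)\big].$$
The vector $\zeta(J^\top,y)$ is uncorrelated with every $Z'_j$ and with the seeds. Its conditional expectation given $(g,\xi)$ is therefore a combination of the last two rows $g_{j,2},g_{j,3}$ of the matrices $g_j$. The coefficients are scalars whose squares sum to at most $\mathbb E|y|^2$. Cauchy–Schwarz gives
$$\mathbb E|y|^2\le\sum_j\sum_{r=2,3}\Big(\mathbb E\big[(\tilde X_M-W'_M/m)\cdot g_{j,r}\big]\Big)^2. \tag{8}$$

Restrict $\Sigma_j$ and $\Sigma_j'$ to their lower $2\times2$ blocks, and let $\mathbf e=(0,1)^\top$. The vector $(\mathbb E[W'_M\cdot g_{j,r}]/m)_r$ equals $(\Sigma'_j)^{1/2}\mathbf e$.

By (P3) and the martingale property, $w_j=(\mathbb E[X_M\cdot g_{j,r}])_r$ satisfies $\Sigma_j^{1/2}w_j=\Sigma_j\mathbf e$. It is orthogonal to $\ker\Sigma_j$, because $X_M$ depends on $g_j$ only through $B_j-B_{j-1}$. Thus $w_j=\Sigma_j^{1/2}\mathbf e$.

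By (7), the right side of (8) tends to zero. The limiting empirical law of the program therefore tends to $\mu$. ∎

### B.2 Proof of Lemma 2

**A uniform bound.** Whp the following holds for every $r\in[1,n]$ and all sets of players $S,T$ of size at most $r$. If $y$ and $z$ are supported on $S$ and $T$ and have blocks of $\ell_1$-norm at most $2$, then
$$|y^\top Jz|\le C\sqrt{|S||T|\,r\log(enm/r)/n}. \tag{9}$$
By bilinearity, it suffices to check blocks that are signed coordinate vectors. There are at most $(2enm/r)^{2r}$ choices, and each gives a Gaussian of variance $O(|S||T|/n)$. A union bound over these choices and over integer $r$ proves (9). Non-integer $r$ follows by monotonicity.

**The procedure.** For $j\ge0$, put $\epsilon_j=\epsilon+\gamma(1-2^{-j})$ and $\gamma_j=\gamma2^{-j-2}$. In round $j$, a player with regret at most $\epsilon_j$ stays put. A player with regret at least $\epsilon_j+\gamma_j$ switches to a softmax response with regret at most $\gamma_j$. Between these levels, the player interpolates linearly. Against the old payoffs, every regret is now at most $\epsilon_j+\gamma_j$.

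Let $T_j$ be the set of players with regret above $\epsilon_j$ at the start of round $j$. Since $\epsilon_{j+1}=\epsilon_j+2\gamma_j$, each player in $T_{j+1}$ has seen some payoff change by at least $\gamma_j/2$ in round $j$.

We claim that $|T_j|\le r_j=\delta n\,32^{-j}$. Suppose this holds for $j$, that $T_j\ne\emptyset$, and that it fails for $j+1$. Choose $S\subseteq T_{j+1}$ with $r_j/32<|S|\le r_j$. Apply (9), with $z$ the change of profile and $y$ selecting the changed payoffs with their signs. This gives
$$|S|\le C\,r_j\,\frac{4^j}{\gamma^2}\,\frac{r_j}{n}\log\frac{enm}{r_j}\le C'\,r_j\,\frac{\delta\log(em/\delta)}{\gamma^2},$$
a contradiction when $c$ is small.

The procedure therefore stops within $O(\log n)$ rounds at an $(\epsilon+\gamma)$-Nash equilibrium. It makes at most $2\delta n$ individual moves, each costing $O(n)$ time. By (9) with $r=n$, welfare changes by at most $C\sqrt{\delta\log(em)}\le\gamma$.

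Each round is a continuous update of the kind described in Section 2. The rounds from $j$ onward move at most $2r_j$ players. Truncating the procedure therefore shows that it preserves stability. ∎

### B.3 Proof of Corollary 1

Whp $\mu_n$ lies in the compact set $\mathcal K$ of laws with $\int|h|^2\le C_m$. We choose $C_m$ so that $\mathcal R\subseteq\mathcal K$. Welfare is continuous on $\mathcal K$.

For part 1, choose a feasible $\mu$ with welfare above $\omega$. Fix a small $\gamma$, and then $\delta$ as in Lemma 2. By Theorem 1, we can whp produce a profile with welfare above $\omega+\gamma$ in which at most $\delta n$ players have regret above $\epsilon+\gamma$. Apply Lemma 2.

For part 2, let $\mathcal K_{\epsilon'}$ be the set of laws in $\mathcal K$ with regret at most $\epsilon'$ almost surely and welfare at least $\omega$. These sets are compact and decrease to $\mathcal K_\epsilon$ as $\epsilon'\downarrow\epsilon$. Since $\mathcal K_\epsilon$ misses $\mathcal R$, some $\mathcal K_{\epsilon'}$ has positive distance from $\mathcal R$. Apply Theorem 1. ∎

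## C Independent Payoffs

Throughout this appendix, $\Gamma=0$.

### C.1 Proof of Theorem 2, Part 1

Fill the diagonal blocks of $J$ with independent $N(0,1/n)$ entries. This changes $J$ by $o(1)$ in operator norm. Let $N$ count the pure profiles $x$ in which every player's action maximizes $(Jx)_k$. By symmetry, $\mathbb EN=1$.

Let $\pi_j$ be the probability that two standard Gaussian vectors in $\mathbb R^m$ with correlation $j/n$ have the same maximizer. There are $m^n\binom nj(m-1)^{n-j}$ ordered pairs of profiles that agree on exactly $j$ players. Both members of such a pair are counted with probability
$$\Big(\frac{\pi_j}m\Big)^j\Big(\frac{1-\pi_j}{m(m-1)}\Big)^{n-j}.$$
Hence
$$\mathbb EN^2=\sum_j\binom nj\pi_j^j(1-\pi_j)^{n-j}\le n+1 .$$

Conditional on a profile being counted, its payoffs are independent Gaussian maxima. So the number $N'$ of counted profiles with welfare at least $e_m-n^{-1/3}$ has mean $1-o(1)$. The second moment inequality gives $\Pr(N'>0)\ge1/(2n)$ for large $n$.

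Let $F(J)$ be the minimum over pure profiles of the mean regret plus $(e_m-\text{welfare})_+$. It is $3$-Lipschitz in Frobenius norm, so
$$\Pr(F\le\mathbb EF-z)\le e^{-nz^2/18}.$$
Since $F\le n^{-1/3}$ with probability at least $1/(2n)$, we obtain $\mathbb EF\to0$.

Remove the diagonal blocks again. Whp some profile has welfare at least $e_m-o(1)$ and only $o(n)$ players with regret above $\epsilon/2$. Lemma 2 completes the proof. ∎

### C.2 Proof of Theorem 2, Part 2

By continuity, it suffices to treat the outcome of a plan. Write $X$, $U$ and $Z$ for the terminal values, so that $H=Z+U$. Let $q=\mathbb E|X|^2$. By (1),
$$\mathbb E\,X\cdot H\le\mathbb E\max_iZ(i)+\sqrt{q\,u(1)}\le2\theta\sqrt q .$$
It remains to prove $q\le C/\kappa$. We may assume that $\kappa$, and hence $\theta$, exceeds a large absolute constant.

**Step 1: commitment times.** Let $\eta=1/\theta$. Choose dyadic times from $0$ to $1$, indexed by $j=0,\dots,M$, such that $a_j-a_{j-1}\le\eta$ and $M\le2\theta+1$. Put $r_0=0$ and $r_j=a_j$ for $j\ge1$.

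For each action $i$, let $T_i$ be the first $j$ with $X_j(i)\ge\eta$, or $M$ if there is none. Let $\lambda$ be a positive nondecreasing function on $[0,q]$, to be chosen later. Write $\lambda_j=\lambda(r_j)$ and $\bar\lambda=\lambda(q)$. Define
$$\psi(i)=\lambda_{T_i}X(i),$$
and let $\Psi_j$ be the conditional expectation of $\psi$ at step $j$. We claim that
$$y_j:=\mathbb E|\Psi_j|^2\le\int_0^{a_j}\lambda^2+3\eta\bar\lambda^2. \tag{10}$$

If $T_i\le j$, then $\Psi_j(i)=\lambda_{T_i}X_j(i)$. Otherwise $\Psi_j(i)\le\bar\lambda X_j(i)$ and $X_j(i)<\eta$. Therefore
$$y_j\le\mathbb E\sum_i\lambda_{T_i\wedge j}^2X_j(i)^2+\eta\bar\lambda^2 .$$
For $l<j$, orthogonality of martingale increments gives
$$\mathbb E\sum_iX_j(i)^2\,\mathbf 1_{T_i>l}\le\eta+a_j-a_l .$$
Expand $\lambda^2_{T_i\wedge j}=\lambda_0^2+\sum_{l<j}(\lambda_{l+1}^2-\lambda_l^2)\mathbf 1_{T_i>l}$ and sum by parts. This gives
$$y_j\le\lambda_0^2a_0+\sum_{l=1}^j\lambda_l^2(a_l-a_{l-1})+2\eta\bar\lambda^2 .$$
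The first term is at most $\int_0^{a_0}\lambda^2$. The Riemann sum exceeds $\int_{a_0}^{a_j}\lambda^2$ by at most $\eta\bar\lambda^2$. This proves (10).

**Step 2: rewriting the steered payoff.** Let $f_j=\mathbb E\,\Psi_j\cdot U_j$. The matrices
$$p_j\begin{pmatrix}y_j&f_j\\f_j&u_j\end{pmatrix}$$
increase in the positive semidefinite order. With $0/0=0$, define
$$\tilde W_j=\sum_{l=1}^j\frac{p_lf_l-p_{l-1}f_{l-1}}{p_lu_l-p_{l-1}u_{l-1}}\,(W_l-W_{l-1}).$$
This Gaussian process is independent of the process $Z$. By the semidefinite ordering, its coordinate variance is at most $p_jy_j$. By (P3), $\mathbb E\,X\cdot\tilde W_M=f_M=\mathbb E\,\psi\cdot U$. Hence
$$\mathbb E\,\psi\cdot H=\mathbb E\sum_iX(i)\big[\lambda_{T_i}Z_M(i)+\tilde W_M(i)\big]. \tag{11}$$

**Step 3: an upper bound on (11).** Put
$$v(r)=r\lambda(r)^2+\int_0^r\lambda^2 .$$
By (10), each coordinate of $N_j=\lambda_jZ_j+\tilde W_j$ has standard deviation at most
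$$\sigma_j=\sqrt{v(r_j)}+2\bar\lambda\sqrt\eta\le4\bar\lambda .$$
This includes $j=0$, because $N_0=0$. For $S=\max_{i,j}N_j(i)/\sigma_j$, a union bound gives $\Pr(S>\theta+z)\le(M+1)e^{-\theta z}$. Thus $\mathbb E(S-\theta)_+\le4$.

The bracket in (11) equals $N_{T_i}(i)+R(i)$, where $R(i)$ consists of increments after $T_i$. These are independent of the past, so
$$\mathbb ER(i)^2\le2\bar\lambda^2\Pr(T_i<M).$$
Optional stopping gives $\sum_i\Pr(T_i<M)\le1/\eta=\theta$. Hence $\mathbb E\,X\cdot R\le\bar\lambda\sqrt{2\theta}$. Altogether,
$$\mathbb E\,\psi\cdot H\le\theta\,\mathbb E\sum_iX(i)\sqrt{v(r_{T_i})}+C\bar\lambda\sqrt\theta. \tag{12}$$

**Step 4: a lower bound from equilibrium.** Form $D=\lceil\theta^2\rceil$ disjoint bins of $\lfloor m/D\rfloor$ actions. The maximum of $Z$ in a bin has mean at least $\theta\sqrt q-C$ and variance at most one. Average $H$ over the $D$ maximizers. The contribution of $U$ has absolute value at most $|U|/\sqrt D$, whose mean is at most one by (1). Thus
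$$\mathbb E\big(\theta\sqrt q-\max_iH(i)\big)_+\le C .$$
Since $0\le\psi\le\bar\lambda X$, we also have
$$\psi\cdot H\ge|\psi|_1\max_iH(i)-\bar\lambda\operatorname{reg}(X,H).$$
Combine these two bounds with (12), and put $\hat\epsilon=\epsilon/\theta+\theta^{-1/2}$. We obtain
$$\mathbb E\sum_iX(i)\,G(r_{T_i})\le\frac{C\bar\lambda\hat\epsilon}{\sqrt q},\qquad\text{where }G(r)=\lambda(r)-\sqrt{v(r)/q}. \tag{13}$$

**Step 5: choosing the weight.** Let $\Lambda=\frac12\log(1/\hat\epsilon)$. Then $\Lambda\ge\max(2,c\kappa)$. Write $r=q(1-e^{-t})$ and $w=1-t/\Lambda$. Set $\lambda=e^tw$ for $t\le\Lambda-1$, and keep $\lambda$ constant afterward. This function is nondecreasing, and $\bar\lambda\le e^\Lambda$.

Put $Y=q^{-1}\int_0^r\lambda^2$. Concavity of the square root gives
$$G\ge\frac{e^{-t}\lambda^2-Y}{2\lambda}.$$
For $t\le\Lambda-1$,
$$e^{-t}Y=\int_0^te^{-z}\Big(w+\frac z\Lambda\Big)^2dz\le w^2(1-e^{-t})+\frac{2w}\Lambda+\frac2{\Lambda^2}.$$
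Since $w\ge1/\Lambda$, this yields $G\ge we^{-t}/2-2/\Lambda$. For larger $t$, we have $\lambda=e^{\Lambda-1}/\Lambda$ and $Y\le6e^{\Lambda-1}/\Lambda^2$, so $G\ge-3/\Lambda$. In all cases,
$$G(r)\ge\tfrac18\,\mathbf 1_{r\le q/2}-\frac3\Lambda .$$

Let $j$ be the last index with $r_j\le q/2$. Then $a_j\ge q/2-\eta$, and
$$\mathbb E\sum_iX(i)\mathbf 1_{T_i\le j}=\mathbb E\sum_iX_j(i)\mathbf 1_{T_i\le j}\ge\mathbb E\sum_iX_j(i)^2\mathbf 1_{T_i\le j}\ge a_j-\eta .$$
Substituting into (13) gives
$$\frac q{16}-\frac\eta4-\frac3\Lambda\le\frac{Ce^{-\Lambda}}{\sqrt q}.$$
We have $\eta\le C/\Lambda$. If $q\ge1/\Lambda$, the right side is also at most $C/\Lambda$. In either case $q\le C/\Lambda\le C'/\kappa$. ∎

### C.3 Proof of Theorem 3

Let batch $j$ contain a fraction $\nu_j$ of the players and have support size $d_j$. Let $x^j$ be the profile before repair, restricted to this batch. Define
$$q_j=\frac{\nu_j}{d_j},\qquad r_j=\sum_{l<j}q_l,\qquad y_j=\sum_{l<j}d_l^2q_l,\qquad v_j=d_j^2r_j+y_j .$$
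Up to rounding, $q_j=\|x^j\|^2$.

**The schedule.** The first $D$ classes use a fraction at most $q\log(D+1)<1$ of the players. Class $d$ contributes $q/(d(d+1))$ to $\sum_jq_j$. The last batch contributes at most $D^{-3}$. For large $m$, therefore,
$$q_j\le q/D,\qquad q(1-1/D)\le\sum_jq_j\le q. \tag{14}$$
For a batch in class $d$,
$$r_j\le\frac{qd}{d+1},\qquad y_j\le q\sum_{d'\le d}\frac{d'}{d'+1}\le\frac{qd^2}{d+1}.$$
The last batch obeys these bounds with $d=D$. It follows that every batch satisfies
$$v_j\le q\,d_j^2. \tag{15}$$

**The limiting payoff law.** A player $k$ in batch $j$ observes $P_l=(Jx^l)_k$ and $V_l=(J^\top x^l)_k$ for $l<j$. These involve entries not used before. They are independent $N(0,q_lI_m)$ vectors, also independent across players. The score vector is
$$d_j\sum_{l<j}P_l+\sum_{l<j}d_lV_l ,$$
with coordinate variance $v_j$.

Let $S_i$ be the score of action $i$ divided by $\sqrt{v_j}$. Let $\theta_j$ be the expected maximum of $\lfloor m/d_j\rfloor$ standard Gaussians. Regression on the score gives
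$$\mathbb E\,x_k\cdot V_l=\frac{\theta_jd_lq_l}{\sqrt{v_j}},\qquad \sum_{l<j}P_l(i)=\beta_jS_i+\text{independent Gaussian noise},$$
where $\beta_j=d_jr_j/\sqrt{v_j}\le1$. The noise has variance at most $q$. The first batch makes a fixed choice, and we set $\beta_1=0$.

Now take a later batch $l>j$. The block of $J$ with rows in batch $j$ and columns in batch $l$ is used only through the product of its transpose with $x^j$. Condition on that product. The contribution of batch $l$ to $h_k$ is then, up to $o(1)$ in mean square, a fresh $N(0,q_lI_m)$ vector plus
$$x_k\,\frac{\nu_l}{q_j}\cdot\frac{\theta_ld_jq_j}{\sqrt{v_l}}=d_jx_k\,\frac{\nu_l\theta_l}{\sqrt{v_l}} .$$
The block within batch $j$ is never used, so it contributes only fresh noise.

Since $d_jx_k$ is the indicator of the support, the limiting payoff vector is an $N(0,\sum_lq_l\,I_m)$ vector plus the bonus
$$b_j=\sum_{l>j}\frac{\nu_l\theta_l}{\sqrt{v_l}}$$
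on each supported action. A supported action $i$ pays $\beta_jS_i+b_j$, plus centered Gaussian noise of variance at most $2q$ that is independent of the scores.

**Regret.** Let $\gamma=\epsilon/10$. All support sizes are polynomial in $\theta$, so $\theta_l\ge\theta-\gamma$ for large $m$. By (15),
$$\beta_j\ge\frac{r_j}{\sqrt q},\qquad b_j\ge\frac{\theta-\gamma}{\sqrt q}\sum_{l>j}q_l .$$
Together with (14), this gives
$$\beta_j(\theta-\gamma)+b_j\ge(\theta-\gamma)\sqrt q\,(1-2/D)\ge\theta\sqrt q-2\gamma. \tag{16}$$
In particular, the limiting welfare is at least $\theta\sqrt q-2\gamma$.

For large $m$, the following hold together with probability at least $1-\theta^{-10}$.

- Every selected $S_i$ is within $\gamma$ of $\theta$. Each bin fails with probability at most $2e^{-\theta\gamma}$.
- Every noise term on the support has absolute value at most $\gamma$. The failure probability is at most $2D^3e^{-\gamma^2/(4q)}=2D^3\theta^{-25}$.
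- Every payoff outside the support is at most $\theta\sqrt q+\gamma$. The failure probability is at most $e^{-\theta\gamma}$.

On this event, supported payoffs differ by at most $4\gamma$. By (16), each is at least $\theta\sqrt q-3\gamma$. The player's regret is therefore at most $4\gamma$.

Apply Lemma 2 with $\delta=\theta^{-9}$, which meets its condition for large $m$. Whp the result is a $5\gamma$-Nash equilibrium with welfare at least $\theta\sqrt q-4\gamma$.

**Stability.** The number of batches does not depend on $n$. After the first batch, the scores have continuous Gaussian laws, so few players face near ties. Replacing each maximization by a sufficiently cold softmax therefore approximates the rule by $O(1)$-Lipschitz algorithms. Repair preserves stability.

Part 2 of Corollary 1 now gives $\omega^*(\epsilon)\ge\theta\sqrt q-\epsilon$, and Theorem 2 gives the upper bound. ∎

**Remark.** Take instead $d_j=1$ for all $j$, with many equal batches and no repair. Then $v_j=2r_j$, and the same payoff law gives welfare
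$$e_m\sum_j\nu_j\sqrt{2r_j}\;\longrightarrow\;\frac{2\sqrt2}{3}\,e_m .$$
This is the constant of Gamarnik and Li (2018). It confirms that stable algorithms reach welfare of order $\sqrt{\log m}$ when equilibrium is not required.
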